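# Explicit Unions of Orthonormal Bases With Linear Sparsity Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coherence bounds guarantee the recovery of sparse representations in a union of orthonormal bases for $\mathbb{R}^N$ only up to $O(\sqrt N)$ nonzero coefficients, whereas random bases allow a number proportional to $N$. We attain the optimal order $N$ without randomness. For fixed $L\ge2$ and $0<\mu\le 1$ and all large $N$, we construct in deterministic polynomial time a union of $L$ orthonormal bases with coherence at most $\mu$ in which every representation with at most $cN$ terms is the unique $\ell^\tau$ minimizer for all $0\le\tau\le1$. The constant $c>0$ is small and depends only on $L$ and $\mu$. Recovery by $\ell^1$ minimization is stable, and the bases have fast approximate transforms. When $N$ is a large power of four, a variant has coherence at most $N^{-\gamma}$ and recovers $N^{1-\gamma-\eta}$ terms, for any fixed $0<\gamma<1/2$ and $\eta>0$. We also obtain, for each prescribed $1<p<2$, an explicit splitting of $\mathbb{R}^{2N}$ into two orthogonal $N$-dimensional subspaces on which the normalized $\ell^1$ and $\ell^p$ norms are uniformly equivalent, and a splitting with Euclidean distortion $N^{O(1/\log\log N)}$.**

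***Index Terms*—Cayley transform, expander graphs, Kashin splitting, linear programming, sparse representations, unions of bases.**

## I. INTRODUCTION

A signal $s\in\mathbb{R}^N$ has exactly one expansion in an orthonormal basis. When several bases are pooled it has many, and some may be much shorter than its expansion in any single basis. One would like to know how long the shortest expansion can be while remaining unique and computable.

*Definition 1:* A **union of $L$ bases** is a matrix $\boldsymbol D=[\boldsymbol B_1,\ldots,\boldsymbol B_L]$, where each $\boldsymbol B_l$ is an $N\times N$ orthogonal matrix. Its **coherence** $M(\boldsymbol D)$ is the largest absolute inner product between two of its columns.

For $0\le\tau\le1$, consider the problem

$$\text{minimize}\quad\|\alpha\|_\tau\quad\text{subject to } s=\boldsymbol D\alpha, \tag{1}$$

where $\|\alpha\|_0$ is the number of nonzero entries. The case $\tau=0$ asks for the sparsest representation, and the case $\tau=1$ is a linear program. Let $k(\boldsymbol D)$ be the largest integer $k$ such that every $\alpha$ with $\|\alpha\|_0\le k$ is the unique solution to (1) with $s=\boldsymbol D\alpha$, for every $\tau\in[0,1]$. For $L\ge 2$ we have $k(\boldsymbol D)\le N/2$, because any $N+1$ columns are dependent.

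Extending the work of Donoho and Huo [2] and Elad and Bruckstein [3], Gribonval and Nielsen [1] proved uniqueness for $\tau\in\{0,1\}$ when

$$\|\alpha\|_0<\max\left\{\frac12+\frac1{2M(\boldsymbol D)},\ \Big(\sqrt2-1+\frac1{2(L-1)}\Big)\frac1{M(\boldsymbol D)}\right\}. \tag{2}$$

The sharpness of such bounds is studied in [4], [5]. Since $M(\boldsymbol D)\ge N^{-1/2}$, condition (2) never certifies more than $O(\sqrt N)$ terms. For spikes and sines this limit is real when $N$ is a square [2]. For prime $N$, Tao [6] proved $\ell^0$ uniqueness up to order $N$, but the corresponding inequality between norms fails [7]. Larger sparsity is also possible when the support is random [8].

For random bases the picture is different. By Kashin's theorem [9], the kernel of $[\boldsymbol I,\boldsymbol U]$ is almost Euclidean in $\ell^1$ for most orthogonal $\boldsymbol U$, and this gives $k(\boldsymbol D)\ge cN$. Finding such a splitting explicitly is a long-standing problem (see [10]). To our knowledge, no deterministic union of bases has been shown to allow $\ell^1$ recovery of all representations beyond $O(\sqrt N)$ terms, and no explicit splitting has been shown to have distortion $o(N^{1/4})$.

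Much more is known for general matrices. The chirp matrices of [11] pass the square root by a small power of $N$, but they use incomplete bases. Expander graphs give explicit matrices with linear recovery thresholds [12] and explicit kernels of small distortion [13]–[15]. These constructions rest on sparse rows, which a good union of bases cannot have. Indeed, if $(\boldsymbol B_1^Tz,\ldots,\boldsymbol B_L^Tz)$ is a sparse vector in the row space of $\boldsymbol D$, then $(\boldsymbol B_1^Tz,-\boldsymbol B_2^Tz,0,\ldots,0)$ is a sparse vector in its kernel. No row operation can therefore turn such a matrix into a union of bases.

We avoid this obstruction by taking Cayley transforms

$$\boldsymbol U_l=(\boldsymbol I-\varepsilon\boldsymbol G_l)(\boldsymbol I+\varepsilon\boldsymbol G_l)^{-1} \tag{3}$$

of sparse skew-symmetric matrices $\boldsymbol G_l$. The sparse equations then act on the auxiliary vectors $(\boldsymbol I+\varepsilon\boldsymbol G_l)^{-1}x^l$ rather than on the coefficients $x^l$. The main step is to show that a kernel vector cannot be concentrated while its auxiliary vectors are spread out.

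In Section II, we build the $\boldsymbol G_l$ from an expander graph. In Section III, we construct, for fixed $L\ge 2$ and $0<\mu\le1$ and all large $N$, unions of $L$ bases with

$$M(\boldsymbol D)\le\mu\qquad\text{and}\qquad k(\boldsymbol D)\ge\lfloor(\mu/L)^CN\rfloor,$$

where $C$ is an absolute constant. In Section IV, we obtain

$$M(\boldsymbol D)\le N^{-\gamma}\qquad\text{and}\qquad k(\boldsymbol D)\ge\lfloor N^{1-\gamma-\eta}\rfloor$$

for fixed $L$, $0<\gamma<1/2$ and $\eta>0$ when $N$ is a large power of four, and we derive the splittings. Throughout, **explicit** means computed by a deterministic algorithm in time polynomial in $N$, the other parameters being fixed. As in [16], the algorithm includes an exhaustive search for a few small matrices.

## II. SPARSE SKEW-SYMMETRIC MATRICES

We write vectors of $\mathbb{R}^{LN}$ as $z=(z^1,\ldots,z^L)$ with $z^l\in\mathbb{R}^N$, and we treat the $L$ entries in the same position together.

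*Definition 2:* For $S\subset\{1,\ldots,N\}$, let $z_S$ be obtained from $z$ by setting all positions outside $S$ to zero in every $z^l$. For real $k>0$, the **$k$-term error** of $z$ is

$$\sigma_k(z):=\min_{|S|\le k}\|z-z_S\|_2 .$$

The same notation applies to a single vector of $\mathbb{R}^N$.

Thus $\sigma_k(z)=\|z\|_2$ for $k<1$. Let $a_1\ge\cdots\ge a_N$ be the Euclidean norms of the $N$ groups $(z^1_e,\ldots,z^L_e)$. Then $\sum_ja_j\le\|z\|_1$, and $a_j\le\|z\|_1/k$ for $j>k$. This and the Cauchy–Schwarz inequality give

$$\sigma_k(z)\le\frac{\|z\|_1}{\sqrt k},\qquad \sigma_k\Big(\sum_lz^l\Big)\le\sqrt L\,\sigma_k(z). \tag{4}$$

We begin with the small matrices.

*Lemma 1:* There are absolute constants $C_0\ge1$ and $\kappa\in(0,1)$ with the following property. Let $L,t\ge1$ be integers and let $d\ge C_0Lt$ be a perfect square. There exist rational skew-symmetric $d\times d$ matrices $\Phi_1,\ldots,\Phi_L$ of operator norm at most one such that

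$$\Big\|\Big(\sum_l\Phi_l\xi^l\Big)_{F^c}\Big\|_2\ge\kappa\Big(\sum_l\|\xi^l\|_2^2\Big)^{1/2} \tag{5}$$

whenever $|F|\le t$ and $\xi^1,\ldots,\xi^L\in\mathbb{R}^d$ are supported on $F$. They can be found deterministically in time $2^{O(Ld^2)}$.

*Proof:* By [17, Theorem 4.6.1], there is an absolute constant $C_1\ge1$ such that, for $n\ge n'$ and $r\geq 0$, all singular values of an $n\times n'$ matrix of independent random signs are within $C_1(\sqrt{n'}+r)$ of $\sqrt n$, except with probability $2e^{-r^2}$. We take $C_1$ to be an integer.

Let $\Sigma_1,\ldots,\Sigma_L$ be skew-symmetric, with independent random signs above the diagonal. The upper triangular part of $\Sigma_l$ is the average of two matrices, each having independent random signs as entries. Taking $r=\sqrt d$, we get $\|\Sigma_l\|\le C_2\sqrt d$ for all $l$, with $C_2:=2(1+2C_1)$, except with probability $4Le^{-d}$.

It suffices to prove (5) for $|F|=t$. The entries $\Sigma_l(i,j)$ with $i\notin F$ and $j\in F$ form a $(d-t)\times Lt$ matrix of independent signs. For $C_0$ large we have $\sqrt{d-t}\ge\frac34\sqrt d$ and $C_1\sqrt{Lt}\le\frac18\sqrt d$. Taking $r=\sqrt d/(8C_1)$, we see that the least singular value of this matrix is at least $\sqrt d/2$, except with probability $2e^{-d/(64C_1^2)}$. There are at most $(eC_0)^{d/C_0}$ sets $F$. Since $d\ge C_0L$, the total probability of failure is less than one when $C_0$ is large enough.

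Put $\Phi_l:=\Sigma_l/(C_2\sqrt d)$ and $\kappa:=1/(2C_2)$. To find these matrices, try all sign patterns. The norm bounds and (5) amount to the positive semidefiniteness of at most $L+2^d$ rational matrices, which can be tested exactly. □

Now fix $L\ge2$ and an integer $g\ge(15C_0L)^2$, and set

$$d:=g^4,\qquad t:=\lceil14g^{7/2}\rceil,\qquad \Lambda:=\lceil1+2\sqrt L/\kappa\rceil. \tag{6}$$

Then $d\ge C_0Lt$, so Lemma 1 applies. The constant $\Lambda$ does not depend on $g$, which will be essential.

Let $N\ge d^2$ and $m:=\lceil N/d\rceil$. There is a $d$-regular bipartite multigraph with $m$ vertices on each side whose adjacency eigenvalues, apart from one copy each of $d$ and $-d$, have modulus at most $2\sqrt{d-1}$ [18]. It can be constructed deterministically in time polynomial in $m$ and $d$ [19]. For vertex sets $W$ and $X$, let $e(W,X)$ be the number of pairs consisting of a vertex of $W$ and an edge joining it to $X$. The eigenvalue bound gives

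$$e(W,X)\le\frac{d|W||X|}{m}+2\sqrt{d|W||X|}. \tag{7}$$

Label the edges at each vertex by $1,\ldots,d$. Then delete $md-N$ edges of a perfect matching, which is possible because $md-N<d\le m$. Each vertex loses at most one edge. The remaining $N$ edges index the coordinates of $\mathbb{R}^N$.

For a vertex $v$, let $R_v:\mathbb{R}^N\to\mathbb{R}^d$ read the coordinates on the edges at $v$ in the order of their labels, with a zero for a deleted edge. Define

$$\boldsymbol G_l:=\frac12\sum_vR_v^T\Phi_lR_v,\qquad1\le l\le L. \tag{8}$$

These matrices are skew-symmetric. The sum over either side of the graph is block diagonal with norm at most one, so $\|\boldsymbol G_l\|\le1$. If $z$ is supported on $S$, then every $\boldsymbol G_lz^l$ is supported on the set $S^+$ of edges that share a vertex with an edge of $S$, and

$$S\subset S^+,\qquad|S^+|\le2d|S|. \tag{9}$$

The next lemma is an expander code argument of the kind used in [13], [14], [16]. It is adapted here to square skew-symmetric matrices and allows errors in the output.

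*Lemma 2:* Let $z\in\mathbb{R}^{LN}$ and $y:=\sum_l\boldsymbol G_lz^l$. For $0<k\le N/d^2$,

$$\sigma_{k/g}(z)\le\Lambda\big(\sigma_k(z)+\sigma_k(y)\big). \tag{10}$$

*Proof:* Choose sets $S$ and $T$ of at most $k$ edges that attain $\sigma_k(z)$ and $\sigma_k(y)$, respectively. Put $y':=\sum_l\boldsymbol G_lz^l_S$. Then

$$\|y'_{T^c}\|_2\le\sigma_k(y)+\sqrt L\,\sigma_k(z). \tag{11}$$

Let $X$ be the set of endpoints of the edges in $S$, so that $|X|\le2k$. Call an edge *blocked* if it was deleted, belongs to $T$, or has both endpoints in $X$. Every edge of $S$ is blocked. Let $W$ be the set of vertices in $X$ with more than $t$ blocked edges, and let $S'$ be the set of edges in $S$ with both endpoints in $W$.

Consider $v\in X\setminus W$. The vectors $R_vz^l_S$ are supported on the labels of the blocked edges at $v$, of which there are at most $t$. An unblocked edge at $v$ has its other endpoint outside $X$, and that endpoint contributes nothing to $y'$. On such an edge, $y'$ therefore equals the corresponding entry of $\frac12\sum_l\Phi_lR_vz^l_S$. By (5),

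$$\kappa^2\sum_l\|R_vz^l_S\|_2^2\le4\sum_{e\text{ unblocked at }v}|y'_e|^2 .$$

Distinct vertices of $X$ share no unblocked edge, and no unblocked edge is in $T$. Every edge of $S\setminus S'$ has an endpoint in $X\setminus W$. Summing over $v\in X\setminus W$ gives

$$\|z_{S\setminus S'}\|_2\le(2/\kappa)\|y'_{T^c}\|_2. \tag{12}$$

It remains to count $S'$. Each vertex of $W$ has at least $t$ edges that belong to $T$ or join it to $X$. Also $d|X|/m\le2$, because $k\le N/d^2\le m/d$. Hence (7) yields

$$t|W|\le2|T|+e(W,X)\le2k+2|W|+2\sqrt{2dk|W|}.$$

Since $t\ge4$, either $t|W|/4\le2k$ or $t|W|/4\le2\sqrt{2dk|W|}$. As $t\le d$, both cases imply $|W|\le128dk/t^2$. Using (7) again,

$$|S'|\le\tfrac12e(W,W)\le(1+\sqrt d)|W|\le\frac{192\,d^{3/2}k}{t^2}\le\frac kg.$$

Therefore $\sigma_{k/g}(z)\le\sigma_k(z)+\|z_{S\setminus S'}\|_2$, and (10) follows from (11) and (12). □

## III. SPARSE REPRESENTATIONS IN UNIONS OF CAYLEY BASES

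We keep the notation of Section II. Choose a rational $\varepsilon>0$, and then $g$ large enough, so that

$$\varepsilon\le\frac1{2\Lambda^5},\qquad\theta:=\frac{\log(\Lambda^2/\varepsilon)}{\log g}\le\frac12. \tag{13}$$

For fixed $L$ and $\varepsilon$, increasing $g$ makes $\theta$ arbitrarily small. Define $\boldsymbol U_l$ by (3). Since $\boldsymbol G_l$ is skew-symmetric, $\boldsymbol I+\varepsilon\boldsymbol G_l$ has an inverse of norm at most one, and $\boldsymbol U_l$ is a rational orthogonal matrix. Moreover,

$$\boldsymbol U_l=2(\boldsymbol I+\varepsilon\boldsymbol G_l)^{-1}-\boldsymbol I,\qquad\|\boldsymbol U_l-\boldsymbol I\|\le2\varepsilon. \tag{14}$$

All our results follow from one estimate on the kernel.

*Theorem 1:* Assume (13) and $N\ge d^2$. For every $x\in\mathrm{Ker}\,[\boldsymbol U_1,\ldots,\boldsymbol U_L]$ and $0<k\le N$,

$$\sigma_k(x)\le g^{10}\Big(\frac Nk\Big)^\theta\frac{\|x\|_1}{\sqrt N}. \tag{15}$$

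*Proof:* Put $u^l:=(\boldsymbol I+\varepsilon\boldsymbol G_l)^{-1}x^l$. Then

$$x^l=u^l+\varepsilon\boldsymbol G_lu^l,\qquad\boldsymbol U_lx^l=u^l-\varepsilon\boldsymbol G_lu^l=x^l-2\varepsilon\boldsymbol G_lu^l. \tag{16}$$

The relation $\sum_l\boldsymbol U_lx^l=0$ thus gives two expressions for $y:=\sum_l\boldsymbol G_lu^l$, namely

$$y=\frac1{2\varepsilon}\sum_lx^l\qquad\text{and}\qquad y=\frac1\varepsilon\sum_lu^l. \tag{17}$$

We apply Lemma 2 with each of them. Set $k_1:=N/d^2=N/g^8$ and $k_0:=k_1/g^5$.

First we bound the tail of $u$ by that of $x$. Let $S_1$ and $S_2$ attain $\sigma_{k_0}(x)$ and $\sigma_{k_0}(u)$. By (9), the vector with components $x^l_{S_1}-\varepsilon\boldsymbol G_lu^l_{S_2}$ is supported on at most $(2d+1)k_0\le k_1$ positions. Comparing it with $u^l=x^l-\varepsilon\boldsymbol G_lu^l$ gives

$$\sigma_{k_1}(u)\le\sigma_{k_0}(x)+\varepsilon\,\sigma_{k_0}(u). \tag{18}$$

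On the other hand, Lemma 2, (4) and the first identity in (17) give, for $k_0\le k\le k_1$,

$$\sigma_{k/g}(u)\le\Lambda\,\sigma_k(u)+\frac{\Lambda\sqrt L}{2\varepsilon}\sigma_{k_0}(x).$$

Applying this for $k=gk_0,\ldots,g^5k_0$, we obtain

$$\sigma_{k_0}(u)\le\Lambda^5\sigma_{k_1}(u)+\frac{5\Lambda^5\sqrt L}{2\varepsilon}\sigma_{k_0}(x). \tag{19}$$

Insert (19) into (18). Because $\varepsilon\Lambda^5\le1/2$, the term in $\sigma_{k_1}(u)$ can be absorbed on the left. Using $\sqrt L\le\Lambda/2$ and $\Lambda\ge3$, we get

$$\sigma_{k_1}(u)\le(2+5\Lambda^5\sqrt L)\,\sigma_{k_0}(x)\le3\Lambda^6\sigma_{k_0}(x). \tag{20}$$

Next we show that $u$ is spread out, iterating over scales as in [13], [14]. Lemma 2, (4) and the second identity in (17) give, for $0<k\le k_1$,

$$\sigma_{k/g}(u)\le\Lambda\Big(1+\frac{\sqrt L}\varepsilon\Big)\sigma_k(u)\le\frac{\Lambda^2}\varepsilon\sigma_k(u)=g^\theta\sigma_k(u).$$

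Given $0<k\le N$, let $j\ge0$ be the least integer with $k_1g^{-j}\le k$. Then $g^j\le N/k$, since $gk_1\le N$. Therefore

$$\sigma_k(u)\le g^{j\theta}\sigma_{k_1}(u)\le(N/k)^\theta\sigma_{k_1}(u). \tag{21}$$

Finally, (9) and (16) imply $\sigma_k(x)\le2\sigma_{k/(2d)}(u)$. Combining this with (21), (20) and (4), we find

$$\sigma_k(x)\le6\Lambda^6(2d)^\theta g^{13/2}\Big(\frac Nk\Big)^\theta\frac{\|x\|_1}{\sqrt N}.$$

By (13), $6\Lambda^6\le2\Lambda^7\le\Lambda^2/\varepsilon\le\sqrt g$ and $(2d)^\theta\le\sqrt2\,g^2$. This proves (15). □

The two inequalities (18) and (19) explain the construction. If $x$ is sparse, the tail of $u$ shrinks by the factor $\varepsilon$ between the scales $k_0$ and $k_1$, while expansion prevents it from shrinking by more than $\Lambda^5$. So $u$ must be sparse as well, and (21) then forces $u=0$.

The bases $\boldsymbol U_l$ are close to one another, so their union has coherence near one. Rotating each of them within small blocks corrects this and yields our main result.

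*Theorem 2:* Fix $L\ge2$, $0<\mu\le1$ and $1<p<2$. There are numbers $1\le\Gamma,N_0\le(L/\mu)^{C_p}$, with $C_p$ depending only on $p$, for which the following holds. For every $N\ge N_0$ there is an explicit union $\boldsymbol D=[\boldsymbol B_1,\ldots,\boldsymbol B_L]$ of $L$ bases with rational entries such that $M(\boldsymbol D)\le\mu$ and

$$\|x\|_p\le\Gamma N^{1/p-1}\|x\|_1,\qquad x\in\mathrm{Ker}\,(\boldsymbol D). \tag{22}$$

Each $\boldsymbol B_l$ and $\boldsymbol B_l^T$ can be applied to a vector with relative error $\delta\le1/2$ in $O(N\log(1/\delta))$ arithmetic operations, the implied constant depending on $L,\mu,p$.

*Proof:* Take $\varepsilon:=1/\lceil\max(2\Lambda^5,8/\mu)\rceil$, and let $g\ge(15C_0L)^2$ be the least integer for which $\theta\le\frac12(\frac1p-\frac12)$. Since $L/\mu\ge2$, the integer $g$ is bounded by a power of $L/\mu$ depending only on $p$.

Let $x\in\mathrm{Ker}\,[\boldsymbol U_1,\ldots,\boldsymbol U_L]$, with ordered group norms $a_j$. We have $\sigma_{j/2}(x)^2\ge(j/2)a_j^2$, so Theorem 1 gives

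$$a_j\le2g^{10}(N/j)^{\theta+1/2}\|x\|_1/N.$$

Put $r:=p(\theta+1/2)\le\frac12+\frac p4<1$. Then $\sum_{j\le N}(N/j)^r\le N/(1-r)$. Since $\|x\|_p^p\le L\sum_ja_j^p$, we conclude that

$$\|x\|_p\le\frac{2Lg^{10}}{1-r}N^{1/p-1}\|x\|_1. \tag{23}$$

We now reduce the coherence. Take $L$ independent Haar orthogonal matrices of order $n$. Each inner product between columns of two different matrices exceeds $\mu/4$ in modulus with probability at most $2e^{-n\mu^2/32}$. By a union bound, there is an integer $b$, bounded by a fixed power of $L/\mu$, such that unions of $L$ bases with coherence at most $\mu/4$ exist in dimensions $b$ and $b+1$. Rational matrices are dense in the orthogonal group, so rational unions with coherence at most $\mu/2$ exist too. They can be found by a search that does not depend on $N$.

Every $N\ge N_0:=\max(d^2,b^2)$ is a sum of terms equal to $b$ or $b+1$. Direct sums therefore give block diagonal orthogonal matrices $\boldsymbol W_1,\ldots,\boldsymbol W_L$ of order $N$ whose union has coherence at most $\mu/2$. Put $\boldsymbol B_l:=\boldsymbol U_l\boldsymbol W_l$. By (14), $\|\boldsymbol U_l^T\boldsymbol U_{l'}-\boldsymbol I\|\le4\varepsilon\le\mu/2$, and hence $M(\boldsymbol D)\le\mu$.

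If $x\in\mathrm{Ker}\,(\boldsymbol D)$, then $\tilde x:=(\boldsymbol W_lx^l)_l$ satisfies (23). Comparing norms within each block gives $\|x\|_p\le\sqrt{b+1}\,\|\tilde x\|_p$ and $\|\tilde x\|_1\le\sqrt{b+1}\,\|x\|_1$. This proves (22) with $\Gamma:=2(b+1)Lg^{10}/(1-r)$.

The graph and the matrices (8) are computed in polynomial time, and so is (3), by exact Gaussian elimination. For the last assertion, truncate the Neumann series of the inverse in (14) after $O(\log(1/\delta))$ terms. Each term costs $O(dN)$ operations, and applying $\boldsymbol W_l$ costs $O(bN)$. For the transpose, note that $\boldsymbol U_l^T$ is obtained by replacing $\boldsymbol G_l$ with $-\boldsymbol G_l$. □

To pass from (22) to problem (1), we use the null space criterion of [1] together with its monotonicity in $\tau$ [20]. From here on, $S$ denotes a set of individual columns of $\boldsymbol D$.

*Lemma 3:* Let $k\ge1$ be an integer. If $\|x_S\|_1<\frac12\|x\|_1$ for all nonzero $x\in\mathrm{Ker}\,(\boldsymbol D)$ and all $|S|\le k$, then $k(\boldsymbol D)\ge k$.

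*Proof:* Let $S$ index the $k$ largest entries of such an $x$, and let $a$ be the smallest of their moduli. The hypothesis forces $a>0$. For $0\le\tau\le1$, with $0^0=0$,

$$\sum_{i\in S}|x_i|^\tau\le a^{\tau-1}\|x_S\|_1<a^{\tau-1}\|x_{S^c}\|_1\le\sum_{i\notin S}|x_i|^\tau .$$

The inequality between the two outer sums then holds for every set of at most $k$ indexes. By [1, Lemma 1], it implies uniqueness in (1) for all vectors supported on such a set. □

*Corollary 1:* Let $\boldsymbol D$ be as in Theorem 2 and put $k:=\lfloor(4\Gamma)^{-p/(p-1)}N\rfloor$.

1) We have $k(\boldsymbol D)\ge k$. In particular, the choice $p=3/2$ gives $k(\boldsymbol D)\ge\lfloor(\mu/L)^CN\rfloor$ for an absolute constant $C$.

2) Let $\alpha$ be any vector with $\|\boldsymbol D\alpha-s\|_2\le\nu$, and let $\beta$ minimize $\|\beta\|_1$ subject to $\|\boldsymbol D\beta-s\|_2\le\nu$. For every $|S|\le k$,

$$\|\beta-\alpha\|_p\le\Gamma N^{1/p-1}\big(4\|\alpha_{S^c}\|_1+8\sqrt N\,\nu\big).$$

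*Proof:* Since $\boldsymbol D\boldsymbol D^T=L\boldsymbol I$, any $h\in\mathbb{R}^{LN}$ is the sum of a kernel vector and $h':=\boldsymbol D^T\boldsymbol Dh/L$. We have $\|h'\|_2=\|\boldsymbol Dh\|_2/\sqrt L$, so $\|h'\|_1\le\sqrt N\|\boldsymbol Dh\|_2$ and $\|h'\|_p\le N^{1/p-1/2}\|\boldsymbol Dh\|_2$. Applying (22) to $h-h'$ gives

$$\|h\|_p\le\Gamma N^{1/p-1}\big(\|h\|_1+2\sqrt N\|\boldsymbol Dh\|_2\big). \tag{24}$$

By Hölder's inequality and the choice of $k$, for $|S|\le k$,

$$\|h_S\|_1\le\tfrac14\big(\|h\|_1+2\sqrt N\|\boldsymbol Dh\|_2\big). \tag{25}$$

The first statement follows from (25) and Lemma 3.

For the second, take $h:=\beta-\alpha$. Then $\|\boldsymbol Dh\|_2\le2\nu$, and $\|\beta\|_1\le\|\alpha\|_1$ implies $\|h\|_1\le2\|h_S\|_1+2\|\alpha_{S^c}\|_1$. With (25), this gives $\|h\|_1\le4\|\alpha_{S^c}\|_1+4\sqrt N\nu$. Insert this bound in (24). □

The threshold in Corollary 1 has the largest possible order in $N$. Its constant is very small, and we have made no attempt to optimize it.

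## IV. SMALLER COHERENCE AND KASHIN SPLITTINGS

Larger blocks make the coherence polynomially small. The next theorem shows that explicit unions of bases can pass $\sqrt N$ at every coherence exponent short of the extreme value $1/2$.

*Theorem 3:* Fix $L\ge2$, $0<\gamma<1/2$ and $\eta>0$. For every sufficiently large power of four $N$, there is an explicit union of $L$ bases with

$$M(\boldsymbol D)\le N^{-\gamma}\qquad\text{and}\qquad k(\boldsymbol D)\ge\lfloor N^{1-\gamma-\eta}\rfloor .$$

*Proof:* Choose a rational $\xi>0$ with $5\xi\le\eta$ and $\gamma+2\xi<1/2$. Take $\boldsymbol U_1,\ldots,\boldsymbol U_L$ from Theorem 1, with fixed $\varepsilon$ and $g$ such that $\theta\le\xi$. Let $b$ be the least power of four with $b\ge N^{\gamma+2\xi}$. For large $N$ we have $b\le\sqrt N$. Put $n:=N/b$, and index the coordinates by $\{1,\ldots,b\}\times\mathbb{Z}_n$.

Let $H$ be the orthogonal Walsh–Hadamard matrix of order $b$. Given signs $\delta_i$ and shifts $s_i\in\mathbb{Z}_n$, the vectors

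$$w_{a,j}:=\sum_{i=1}^b\delta_iH_{ia}\,e_{(i,\,j+s_i)},\qquad1\le a\le b,\quad j\in\mathbb{Z}_n,$$

where $e_{(i,j)}$ are the coordinate vectors, form the columns of an orthogonal matrix $\boldsymbol W$.

Suppose first that all $\delta_i$ and $s_i$ are independent and uniform. For a unit vector $v$, the number $\langle v,w_{a,j}\rangle$ is a sum of independent symmetric terms $X_i$ with $|X_i|\le\|v\|_\infty/\sqrt b$ and $\sum_i\mathbb{E}X_i^2=1/N$. Put

$$\rho(v):=\max\big(N^{-1/2},\ \|v\|_\infty/\sqrt b\big).$$

Then $\sum_i\mathbb{E}X_i^{2h}\le\rho(v)^{2h}$ for every integer $h\ge1$. Expand the power $2q$ of the sum, where $q:=\lceil2/\xi\rceil$. Only terms with even exponents survive, so the moment of order $2q$ is at most $A_q\,\rho(v)^{2q}$, with $A_q$ the number of partitions of a set of $2q$ elements. By Markov's inequality,

$$|\langle v,w_{a,j}\rangle|\le N^\xi\rho(v) \tag{26}$$

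except with probability $A_qN^{-4}$.

This calculation needs only $2q$-wise independence of the pairs $(\delta_i,s_i)$. Identify $\{\pm1\}\times\mathbb{Z}_n$ with the field of order $2n$, and take the pairs to be the values at $b$ distinct points of a random polynomial of degree less than $2q$. There are $(2n)^{2q}$ such polynomials. Hence, for large $N$ and any $LN$ given unit vectors $v$, a polynomial-time search finds a matrix $\boldsymbol W$ satisfying (26) for all of them and all $a,j$.

Choose $\boldsymbol W_1,\ldots,\boldsymbol W_L$ successively in this way. At step $l$, use the columns of $\boldsymbol U_l^T\boldsymbol U_{l'}$ for $l'>l$ and the columns of $\boldsymbol U_l^T\boldsymbol U_{l'}\boldsymbol W_{l'}$ for $l'<l$. For $l'<l$, step $l'$ ensures that the entries of $\boldsymbol U_l^T\boldsymbol U_{l'}\boldsymbol W_{l'}$ are at most $N^\xi/\sqrt b$ in modulus. Step $l$ then bounds the entries of $\boldsymbol W_l^T\boldsymbol U_l^T\boldsymbol U_{l'}\boldsymbol W_{l'}$ by $N^{2\xi}/b\le N^{-\gamma}$, where we used $b\le\sqrt N$. So $\boldsymbol D:=[\boldsymbol U_1\boldsymbol W_1,\ldots,\boldsymbol U_L\boldsymbol W_L]$ has the required coherence.

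Let $x\in\mathrm{Ker}\,(\boldsymbol D)$. Every column of $\boldsymbol W_l$ has $\ell^1$ norm $\sqrt b$. Theorem 1, applied to $(\boldsymbol W_lx^l)_l$ with $k=1/2$, gives

$$\|x\|_2\le g^{10}(2N)^\xi\sqrt{b/N}\,\|x\|_1.$$

Since $b\le4N^{\gamma+2\xi}$, every set with $|S|\le N^{1-\gamma-5\xi}$ satisfies

$$\|x_S\|_1\le\sqrt{|S|}\,\|x\|_2\le4g^{10}N^{-\xi/2}\|x\|_1.$$

For large $N$, Lemma 3 completes the proof. □

We now turn to Kashin's problem. The constructions of [13]–[15] control a subspace but not its orthogonal complement. A pair of bases controls both.

*Corollary 2:*

1) For each $1<p<2$ there is a constant $\Gamma_p$ such that, for all large $N$, there is an explicit subspace $E\subset\mathbb{R}^{2N}$ of dimension $N$ with

$$(2N)^{1/p-1}\|x\|_1\le\|x\|_p\le\Gamma_pN^{1/p-1}\|x\|_1,\qquad x\in E\cup E^\perp .$$

2) For all large $N$, there is an explicit subspace $E\subset\mathbb{R}^{2N}$ of dimension $N$ with

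$$\frac{\|x\|_1}{\sqrt{2N}}\le\|x\|_2\le N^{O(1/\log\log N)}\frac{\|x\|_1}{\sqrt N},\qquad x\in E\cup E^\perp .$$

*Proof:* The lower bounds hold for all vectors, by Hölder's inequality. If $E=\mathrm{Ker}\,[\boldsymbol B_1,\boldsymbol B_2]$, then

$$E=\{(\boldsymbol B_1^Tz,-\boldsymbol B_2^Tz):z\in\mathbb{R}^N\},\qquad E^\perp=\{(\boldsymbol B_1^Tz,\boldsymbol B_2^Tz):z\in\mathbb{R}^N\}.$$

These spaces differ by a change of signs, so it suffices to treat $E$. The first statement is Theorem 2 with $L=2$ and $\mu=1$.

For the second, take $\boldsymbol B_l=\boldsymbol U_l$ and apply Theorem 1 with $L=2$, $\varepsilon=1/(2\Lambda^5)$, $g=\lfloor(\log N)^{1/8}\rfloor$ and $k=1/2$. These parameters are admissible for large $N$, and $\theta=O(1/\log\log N)$. Since $d^2\le\log N$, the search in Lemma 1 still takes time polynomial in $N$. □

With fixed parameters, our bases do not satisfy (22) at $p=2$. To see this, consider the kernel vector $(\boldsymbol U_1^Te,-\boldsymbol U_2^Te,0,\ldots,0)$, where $e$ is a coordinate vector. By (9) and (14), it lies within $O(\varepsilon^j)$ of a vector with at most $2(2d)^j$ nonzero entries. Taking $(2d)^j$ of order $\sqrt N$ shows that the Euclidean distortion is at least a small power of $N$. It also shows that these dictionaries have no restricted isometry property of linear order. The block rotations in Theorem 2 do not change either conclusion.

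## V. CONCLUSION

For every fixed number $L\ge 2$ of bases, every fixed $0<\mu\le1$ and all large $N$, we have constructed in deterministic polynomial time a union of orthonormal bases with coherence at most $\mu$ in which

$$\|\alpha\|_0\le(\mu/L)^CN$$

makes $\alpha$ the unique solution to (1) for all $0\le\tau\le1$. The linear order, known for random bases, is therefore available for explicit bases with fast approximate transforms. The same kernel estimate gives explicit Kashin splittings with constant distortion for any prescribed $p<2$, and with subpolynomial distortion for $p=2$.

The expansion argument in Lemma 2 and the iteration (21) follow earlier work on expander codes [13], [14], [16]. The new ingredients are the Cayley transform (3) and the comparison (20), which carries spreading from the auxiliary vectors to the coefficients themselves.

Three questions remain open. Our bases are not mutually unbiased, and Theorem 3 gives no gain over (2) as $\gamma$ reaches $1/2$. Our threshold decreases like a power of $L$, whereas for random bases the loss is logarithmic. Finally, we do not obtain a splitting with bounded Euclidean distortion.
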